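# Optimal Network Pairwise Comparison with Dependent Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given one pair of directed networks on the same nodes, we test whether their edge probability matrices are equal. The optimality theory for this problem assumes independent edges, although citations and emails are sent in batches. We assume only that different senders act independently. Subject to a sparsity condition, the edges of one sender may have any joint law, within and across the two networks.

This changes what can be tested. A large spectral norm of the difference $\Delta$ of the two probability matrices no longer guarantees detectability, and the Type I error of the Interlacing Balance Measure of Jin, Ke, Luo and Ma can tend to one. The eigenvalues of $\Delta$ remain detectable. We propose the Oriented Balance Ratio (OBR), a ratio of two spectral radii that needs no estimate of the dependence. Let $\rho$ denote the spectral radius, and let $V_{ij}$ be the probability that the networks disagree at $(i,j)$. For $\Delta$ with $\|\Delta\|_F=O(\rho(\Delta))$, OBR has full power once $\rho(\Delta)^2/\rho(V)$ exceeds one. This holds under severe degree heterogeneity and down to bounded degrees. A matching lower bound shows that no test can improve the constant one.

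## 1 Introduction

Suppose two directed networks are observed on the same $n$ nodes, once each. Pairwise comparison asks whether they have the same edge probabilities. Jin, Ke, Luo and Ma (2024), hereafter JKLM, studied this problem for the Degree-Corrected Mixed-Membership (DCMM) model and its directed version. Their Interlacing Balance Measure (IBM) has an explicit limiting null and attains the optimal rate.

That theory requires all edges to be independent, and the email and citation networks that motivate it violate this requirement. One email reaches a whole mailing list. One bibliography cites a group of related authors. A person observed in two periods also carries habits from one period to the next. In each case, the dependence is among edges with a common sender.

Let $A$ and $\widetilde A$ be the adjacency matrices, with zero diagonals, and write $M_i$ for row $i$ of a matrix $M$.

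**Definition 1.1.** The pair $(A,\widetilde A)$ follows a *sender-dependent model* if the $n$ pairs $(A_i,\widetilde A_i)$ are independent. The law of each pair is arbitrary.

Put $\Omega=\mathbb EA$, $\widetilde\Omega=\mathbb E\widetilde A$, and
$$
X=A-\widetilde A,\qquad \Delta=\mathbb EX=\Omega-\widetilde\Omega,\qquad V=\mathbb E|X|,
$$
where $|X|$ is taken entrywise. The problem is to test
$$
H_0:\ \Omega=\widetilde\Omega\qquad\text{against}\qquad H_1:\ \Omega\ne\widetilde\Omega .
$$
Each row is seen once, so its law cannot be estimated. We want a test that (1) works without knowledge of these laws, (2) can be calibrated, and (3) attains the optimal phase transition.

Throughout, $\rho_k(M)$ is the $k$-th largest modulus of an eigenvalue of $M$, and $\rho(M)=\rho_1(M)$. The spectral and Frobenius norms are $\|M\|$ and $\|M\|_F$. As in JKLM, $\delta_1,\lambda_1,\tilde\lambda_1$ are the spectral norms of $\Delta,\Omega,\widetilde\Omega$.

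### 1.1 Literature review and our contributions

For independent edges, Ghoshdastidar et al. (2020) found the minimax separation in spectral norm under a uniform sparsity bound. JKLM allowed severe degree heterogeneity. They showed that detection is possible when $\delta_1^2/(\lambda_1+\tilde\lambda_1)\to\infty$, and impossible in the worst case when this ratio tends to zero. Auerbach (2022) calibrated matrix norms by swapping individual entries between the networks. Recent work on entrywise norms (Dan, 2026) and subspace equality (Brahma et al., 2026) also assumes independent edges. Sender effects are standard in parametric network models (van Duijn et al., 2004), but we know of no optimality theory for a single pair of networks with unspecified sender dependence.

Eigenvalues of asymmetric matrices can be more informative than singular values. This was shown, for independent entries, by Chen et al. (2021), Bordenave et al. (2023), and Coste and Stephan (2021). The last paper is closest to our Theorem 2.1. It locates the outlying eigenvalues of sparse weighted directed graphs with a low-rank mean.

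Our proof follows the characteristic polynomial method of Bordenave et al. (2022), which Coste (2023) extended to sparse matrices and Hachem and Louvaris (2025) to variance profiles. In those papers, independence of the entries turns the second moment of a determinant into a permanent. That identity fails here. We replace it by a differential inequality for mixed discriminants.

Our contributions are as follows.

*(1) What can be tested.* Under sender dependence, there are alternatives with $\delta_1^2/(\lambda_1+\tilde\lambda_1)\to\infty$ against which every valid test is powerless (Theorem 2.4). In contrast, the moduli of the eigenvalues of $\Delta$ beyond $\sqrt{\rho(V)}$ can be read off from $X$ (Theorem 2.1).

*(2) Calibration.* Our test has a finite-sample calibration when the two networks are exchangeable sender by sender. Two companion statistics have a $N(0,1)$ limiting null under equality of means alone (Theorem 2.2).

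*(3) Sharpness.* The phase transition occurs exactly at $\rho(\Delta)^2/\rho(V)=1$ (Theorems 2.3 and 2.5). The least favorable alternative uses the dependence to hide its signal.

### 1.2 The OBR statistic for signed graphs

View $X$ as a signed directed graph. IBM is built from
$$
Q_n=\sum_{i,i',j,l\ \text{distinct}}X_{ij}X_{il}X_{i'j}X_{i'l}.
$$
Each term uses two edges from row $i$ and two from row $i'$. Under $H_0$,
$$
\mathbb EQ_n=\sum_{i,i',j,l\ \text{distinct}}\operatorname{Cov}(X_{ij},X_{il})\operatorname{Cov}(X_{i'j},X_{i'l}),
$$
so IBM reads dependence as signal.

An oriented cycle $i_1\to i_2\to\cdots\to i_k\to i_1$ uses each of its rows once, and its mean is unaffected by the dependence. The determinant collects oriented cycles of all lengths. Since it is linear in each row,
$$
\mathbb E\det(I-zX)=\det(I-z\Delta)
$$
in every sender-dependent model. The zeros of these polynomials are reciprocals of eigenvalues. This suggests the *Oriented Balance Ratio* and its population counterpart,
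$$
T_n=\frac{\rho(X)^2}{\rho(|X|)},\qquad \mathrm{SNR}=\frac{\rho(\Delta)^2}{\rho(V)},
$$
with $0/0=0$. We also use the standardized counts of short oriented cycles,
$$
\phi_n^{(k)}=\frac{\operatorname{tr}(X^k)}{\sqrt{k\operatorname{tr}(|X|^k)}},\qquad k=2,3 .
$$

To obtain a $p$-value for OBR, fix an integer $B$. Form $X^{(1)},\dots,X^{(B)}$ by multiplying the rows of $X$ by independent uniform signs, and put
$$
\hat p=\frac{1+\#\{b:\rho(X^{(b)})\ge\rho(X)\}}{B+1}.
$$

**Remark 1.** JKLM (their Remark 5) consider $\|X\|^2/(\|A\|+\|\widetilde A\|)$ and set it aside because of degree heterogeneity. OBR has a similar form, with eigenvalues in place of singular values. This change handles both the heterogeneity and the dependence.

### 1.3 Content

Section 2 states the conditions, the null and power results, and the lower bounds. Section 3 discusses their limits. The proofs are in Appendices A–C.

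## 2 Main results

All parameters may depend on $n$.

### 2.1 Regularity conditions

Let $\theta\in(0,\infty)^n$, with largest entry $\theta_{\max}$, and put $\mu=\|\theta\|^2$. For a constant $c_0>0$ and a positive sequence $\eta_n\to0$, we assume that for all $i,j$,
$$
V_{ij}\le\theta_i\theta_j,\qquad \theta_{\max}\to0,\qquad \rho(V)\ge\max\{c_0\mu,\,1+c_0\}, \tag{C1}
$$
$$
\sum_l\theta_l\,\mathbb E|X_{ij}X_{il}|\le\eta_n\,\theta_i\theta_j\,\mu/\theta_{\max}. \tag{C2}
$$
Note that $1<\rho(V)\le\|V\|_F\le\mu$. The tests do not use $\theta$.

Condition (C1) places no restriction on rank or on $\theta_{\max}/\theta_{\min}$, and it allows $\mu$ to stay bounded. It holds for two independent networks whose means satisfy the DCMM conditions of JKLM. For their directed-DCMM, the bound $\rho(V)\ge c_0\mu$ is an extra requirement, which says that active senders also receive edges.

Condition (C2) is a sparsity condition. It holds in each of the following cases.

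- Every row of $X$ has $o(\mu/\theta_{\max}^2)$ nonzero entries, with any joint law. For comparable $\theta_i$, this means $o(n)$ entries.
- $\mathbb E|X_{ij}X_{il}|\le C\theta_i^2\theta_j\theta_l$ for $j\ne l$. This covers independent edges and bounded sender random effects.

**Remark 2.** Condition (C2) cannot be dropped. Suppose that, independently in each network, each node sends to everyone with probability $q_n$ and otherwise to no one, where $q_n\to0$ and $nq_n\to\infty$. Then $H_0$ and (C1) hold. If $X$ has $m$ nonzero rows whose signs sum to $s$, and both signs occur, the roots of $\lambda^2-s\lambda+m-1$ are eigenvalues of $X$. Also $\rho(|X|)=m-1$. Hence $T_n>2$ with probability bounded away from zero, in contrast to Theorem 2.2.

### 2.2 The null behavior and power of OBR

**Theorem 2.1** *(Eigenvalues under sender dependence).* Consider a sender-dependent model satisfying (C1)–(C2). For each fixed $k$,
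$$
\max\{\rho_k(X),\sqrt{\rho(V)}\}=\max\{\rho_k(\Delta),\sqrt{\rho(V)}\}+o_P\big(\sqrt{\rho(V)}+\|\Delta\|_F\big).
$$
Moreover, $\rho(|X|)/\rho(V)\to1$ in probability.

The matrices $\Delta$ and $V$ involve only the marginal laws of the entries. The dependence does not appear in the conclusion, even through a constant.

**Theorem 2.2** *(Null behavior).* Consider a sender-dependent model with $\Omega=\widetilde\Omega$.

1. Under (C1)–(C2), $\mathbb P(T_n>1+\epsilon)\to0$ for every $\epsilon>0$.
2. Let $k\in\{2,3\}$. If also $\mu\to\infty$ and $\operatorname{tr}(V^k)\ge c\mu^k$ for some $c>0$, then $\phi_n^{(k)}\to N(0,1)$ in law.
3. If $X_i$ and $-X_i$ have the same law for each $i$, then $\mathbb P(\hat p\le\alpha)\le\alpha$ for all $n$ and $\alpha$. Conditions (C1)–(C2) are not needed.

Part 3 applies, for example, when the two networks are independent and identically distributed.

**Theorem 2.3** *(Power).* Consider a sender-dependent model satisfying (C1)–(C2), with
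$$
\|\Delta\|_F=O(\rho(\Delta)). \tag{C3}
$$
If $\liminf\mathrm{SNR}>1$, then $T_n/\mathrm{SNR}\to1$ in probability, and both of the following tests have power tending to one:

1. reject when $T_n>1+\epsilon$, for a fixed $\epsilon>0$ with $1+\epsilon<\liminf\mathrm{SNR}$;
2. reject when $\hat p\le\alpha$, for fixed $\alpha$ and $B$ with $B+1\ge1/\alpha$.

**Remark 3.** Suppose that, off the diagonal, $\Omega$ and $\widetilde\Omega$ are symmetric DCMM matrices with a fixed number of communities. Then $\rho(\Delta)=\delta_1$, and $\rho(V)\le\lambda_1+\tilde\lambda_1$ because $V\le\Omega+\widetilde\Omega$. Under (C1)–(C2), Theorem 2.3 therefore applies whenever
$$
\liminf\ \delta_1^2/(\lambda_1+\tilde\lambda_1)>1 ,
$$
with (C3) following from the bound on the rank. For these means, the guarantee of JKLM extends to dependent edges, and divergence of their ratio is replaced by the constant one.

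### 2.3 The minimax lower bounds

The first result explains why the separation is measured by $\rho(\Delta)$.

**Theorem 2.4** *(The spectral norm cannot be tested).* Let $\Omega^0$ be nonnegative with zero diagonal. Assume $\Omega^0_{ij}\le\theta_i\theta_j/3$, $\theta_{\max}\to0$, and $\rho(\Omega^0)\ge c_0\mu\to\infty$. Then there exist

- a sender-dependent model $\mathbb P_0$ satisfying (C1)–(C2), in which $A$ and $\widetilde A$ are independent and identically distributed with mean $\Omega^0$, and
- a family of independent-edge models, each with $\delta_1^2/(\lambda_1+\tilde\lambda_1)\ge\|\Omega^0\|/12\to\infty$,

such that a mixture of the family is within $o(1)$ of $\mathbb P_0$ in total variation. If $\Omega^0$ is a directed-DCMM matrix satisfying the regularity conditions of JKLM, with a fixed number of communities, then the IBM test rejects under $\mathbb P_0$ with probability tending to one.

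Thus no recalibration of IBM, and no other test, can keep the spectral norm guarantee. The next result shows that the threshold in Theorem 2.3 is exact.

**Theorem 2.5** *(Sharp lower bound).* Divide the nodes into a fixed number of classes with positive limiting proportions, and let $c(i)$ be the class of $i$. Fix a matrix $P$ with positive entries, and let $q_n\to0$ and $nq_n\to\infty$. Under $\mathbb P_0$, let all edges of both networks be independent, with
$$
\Omega_{ij}=\widetilde\Omega_{ij}=q_nP_{c(i)c(j)},\qquad i\neq j.
$$
For every $\beta\in(0,1)$ and all large $n$, there is a family $\{\mathbb P_a\}$ of sender-dependent models that satisfy (C1)–(C3) uniformly and have $\mathrm{SNR}\ge\beta$, and a mixture $\mathbb Q$ of this family, such that $\chi^2(\mathbb Q,\mathbb P_0)=O(1)$. Consequently, for a constant $C$ and every test $\psi$,
$$
\min_a\mathbb P_a(\psi=1)\le C\sqrt{\mathbb P_0(\psi=1)} .
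$$

The construction gives each node a hidden score. It correlates that score with the signed sum of the scores of the node's receivers, while leaving the law of this sum unchanged after averaging over the node's own score. A mean shift of independent edges would inflate the variance of the sum. Hiding a signal in this way is in the spirit of quiet planting (Bandeira et al., 2021).

**Remark 4.** The threshold has the right order for every $V$ satisfying (C1), by the random sign construction of JKLM. Draw uniform signs $\sigma_i$. Given them, let the $X_{ij}$ be independent, equal to $\pm1$ with probabilities $V_{ij}(1\pm\epsilon\sigma_i\sigma_j)/2$ and to zero otherwise. Take $A,\widetilde A$ to be the positive and negative parts of $X$. Then (C2)–(C3) hold and $\mathrm{SNR}=\epsilon^2\rho(V)$. Relative to $\epsilon=0$, if $\mathrm{SNR}<c_0/2$,
$$
1+\chi^2=\mathbb E\prod_{i\ne j}(1+\epsilon^2V_{ij}\sigma_i\sigma_j)\le\mathbb Ee^{\epsilon^2(\theta^\top\sigma)^2}\le(1-2\,\mathrm{SNR}/c_0)^{-1/2}.
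$$
The first inequality holds because the expectation is a polynomial in the $V_{ij}$ with nonnegative coefficients, so $V_{ij}$ may be replaced by $\theta_i\theta_j$.

For sender-dependent models satisfying (C1)–(C3), we obtain the following phase transition.

*Possibility.* If $\mathrm{SNR}\ge\beta$ for a fixed $\beta>1$, both errors of the OBR threshold test tend to zero.

*Impossibility.* For a fixed $\beta<1$, no test has both errors tending to zero over all alternatives with $\mathrm{SNR}\ge\beta$. This holds even when the null is a known block model with independent edges.

## 3 Discussion

JKLM ask which orientation of cycles gives an optimal test for directed networks (their Remark 4). The answer depends on what is independent. With independent edges, interlacing cycles detect singular values of $\Delta$. With independent senders, oriented cycles detect eigenvalues, and the guarantee for singular values is lost. If edges are known to be independent, IBM remains preferable against alternatives with $\rho(\Delta)\ll\delta_1$.

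Several questions remain. We do not know whether (C3) can be removed. The constant one is shown to be sharp at block models with diverging degrees; at other profiles, Remark 4 gives only the order. Finally, the model excludes dependence between senders, such as reciprocity or joint authorship, and so it does not cover undirected networks.

## Appendix A. Determinants with dependent entries

### A.1 Two preliminary lemmas

For a square matrix $M$, let $D_M(z)=\det(I-zM)e^{z\operatorname{tr}M}$. We use Carleman's inequalities (Dunford and Schwartz, 1963, Section XI.6):
$$
|D_M(z)|\le e^{|z|^2\|M\|_F^2/2},\qquad |D_M(z)|\,\|(I-zM)^{-1}\|\le e^{(1+|z|^2\|M\|_F^2)/2}. \tag{A.1}
$$

**Lemma A.1.** If $\|M_n\|_F=O(1)$ and $\|M_n-M_n'\|_F\to0$, then $\rho(M_n)-\rho(M_n')\to0$.

*Proof.* By (A.1) and Montel's theorem, $D_{M_n}$ and $D_{M_n'}$ converge along subsequences to entire functions equal to $1$ at $0$. Their Taylor coefficients are fixed polynomials in the traces of powers of order at least two, so the two limits agree. By Hurwitz's theorem, the smallest modulus of a zero has the same limit in $(0,\infty]$ for both. ∎

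For Hermitian $n\times n$ matrices, define the unnormalized mixed discriminant
$$
\mathsf D(H_1,\dots,H_n)=\sum_{\sigma,\tau}\operatorname{sgn}(\sigma)\operatorname{sgn}(\tau)\prod_i(H_i)_{\sigma(i)\tau(i)},
$$
where the sum is over pairs of permutations. It is symmetric and multilinear. If $\xi$ has independent rows with $\mathbb E\xi_{ij}\overline{\xi_{il}}=(H_i)_{jl}$, then $\mathsf D=\mathbb E|\det\xi|^2$. Hence $\mathsf D$ is nonnegative and increasing on positive semidefinite (PSD) arguments.

Fix $n-2$ PSD arguments, and let $\mathsf B$ be the bilinear form in the other two. Alexandrov's theorem says that $\mathsf B$ has at most one positive eigenvalue on the real vector space of Hermitian matrices (Alexandrov, 1938; the Hermitian case follows from Gårding, 1959). Consequences of the following type are familiar for mixed volumes (Averkov and Soprunov, 2023).

**Lemma A.2.** For PSD $P_1,\dots,P_4$, the numbers $b_{uv}=\mathsf B(P_u,P_v)$ satisfy
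$$
b_{12}b_{34}\le2(b_{13}b_{24}+b_{14}b_{23}).
$$

*Proof.* The matrix $(b_{uv})$ has nonnegative entries and at most one positive eigenvalue. Subtracting its diagonal preserves the latter property. The resulting matrix has trace zero, so one eigenvalue is nonnegative and three are nonpositive. Its determinant is therefore nonpositive. With $x=b_{12}b_{34}$, $y=b_{13}b_{24}$ and $z=b_{14}b_{23}$, this determinant is $x^2-2x(y+z)+(y-z)^2$. Hence $x\le2(y+z)$. ∎

### A.2 The second moment bound

Let $Z=Z_n$ be a complex $n\times n$ matrix with independent centered rows. Let $\Sigma^i$ be the covariance matrix of row $i$, and put $S_{ij}=\mathbb E|Z_{ij}|^2$. Call the sequence *subcritical* if there are weights $w_j>0$ and a constant $m$ such that
$$
S_{ij}\le w_j,\qquad\sum_jw_j\le m,\qquad\kappa_n:=\max_i\|\Sigma^i\|\to0,\qquad\limsup\rho(S)<1 .
$$

**Proposition A.3.** For a subcritical sequence, $\mathbb E|\det(I-Z)|^2=O(1)$.

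*Proof.* We combine a crude differential inequality with a sharp estimate of each Taylor coefficient. Let $E_i=e_ie_i^\top$.

*Step 1: removing the diagonal.* Let $Z^\circ$ be $Z$ with its diagonal deleted, with row covariances $\Sigma^i_\circ$. For $\epsilon>0$,
$$
E_i+\Sigma^i\preceq\{1+(1+\epsilon^{-1})w_i\}\{E_i+(1+\epsilon)\Sigma^i_\circ\}.
$$
By monotonicity of $\mathsf D$, replacing $Z$ by $\sqrt{1+\epsilon}\,Z^\circ$ costs a factor of at most $e^{(1+1/\epsilon)m}$. The new sequence is subcritical for small $\epsilon$. We may therefore assume $Z_{ii}=0$.

*Step 2: a differential inequality.* For $s\ge0$, put $H_i=E_i+s\Sigma^i$ and
$$
\Phi(s)=\mathsf D(H_1,\dots,H_n)=\mathbb E|\det(I-\sqrt s\,Z)|^2\ge1 .
$$
Let $\Psi_{ij}(s)$ be the same mixed discriminant with $H_j$ replaced by $\Sigma^i$. These are polynomials with nonnegative coefficients. Put $R(s)=\max_{i,j}\Psi_{ij}(s)/w_j$, so that $R(0)\le1$.

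Let $\mathsf B_{jt}$ be the bilinear form in arguments $j$ and $t$. Then $\Psi_{ij}'=\sum_{t\ne j}\mathsf B_{jt}(\Sigma^i,\Sigma^t)$. Lemma A.2, applied to $(\Sigma^i,\Sigma^t,H_j,H_t)$, gives
$$
\mathsf B_{jt}(\Sigma^i,\Sigma^t)\,\Phi\le2(\Psi_{it}\Psi_{tj}+\Psi_{ij}\Psi_{tt})\le4R^2w_tw_j .
$$
Thus $R(s')\le R(s)+4m\int_s^{s'}R^2$ for $s'>s$. Considering the first time at which $R$ reaches $2x$, we get, for every $x>0$,
$$
R(s)\le x\quad\Longrightarrow\quad R\big(s+1/(16mx)\big)\le2x. \tag{A.2}
$$

*Step 3: the coefficients.* The coefficient of $s^k$ in $\Psi_{ij}$ is
$$
\sum_{J\not\ni j,\ |J|=k}\ \sum_{\sigma,\tau}\operatorname{sgn}(\sigma)\operatorname{sgn}(\tau)\,\Sigma^i_{\sigma(j)\tau(j)}\prod_{t\in J}\Sigma^t_{\sigma(t)\tau(t)},
$$
where $\sigma$ and $\tau$ permute $J\cup\{j\}$.

First take the terms with $\sigma=\tau$. The cycle through $j$ gives a walk from $i$ to $j$ with weights $S$, and the other cycles give closed walks. Summed over all $k$, these terms are at most
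$$
\Big(\sum_{l\ge1}S^l\Big)_{ij}\exp\Big(\sum_{l\ge2}\frac{\operatorname{tr}S^l}{l}\Big). \tag{A.3}
$$
The matrix $\hat S_{uv}=S_{uv}\sqrt{w_u/w_v}$ is similar to $S$ and has $\|\hat S\|_F\le m$. Hence $\operatorname{tr}S^l\le m^2\rho(S)^{l-2}$, and the exponential in (A.3) is bounded. It equals $1/D_{\hat S}(1)$, so (A.1) also bounds $\|(I-\hat S)^{-1}\|$. The first factor in (A.3) is at most $w_j\{1+m\|(I-\hat S)^{-1}\|\}$. Therefore (A.3) is at most $Lw_j$ for a constant $L$ and all large $n$.

Now take the terms with $\sigma\ne\tau$. Write $\Sigma^t_{uv}=\sqrt{w_uw_v}\,\gamma^t_{uv}$, where $|\gamma^t_{uv}|\le1$. The square roots in a term multiply to $w_j\prod_{t\in J}w_t$. The two permutations differ in at least two places, so they differ at some $t\in J$. Since $Z_{tt}=0$, the term vanishes unless $t,\sigma(t),\tau(t)$ are distinct. One of $\sigma(t),\tau(t)$, say $u$, is then in $J\setminus\{t\}$; call the other $v$. By Cauchy–Schwarz,
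$$
\sum_uw_u|\gamma^t_{uv}|\le\Big(\frac m{w_v}\sum_u|\Sigma^t_{uv}|^2\Big)^{1/2}\le\sqrt{m\kappa_n},
$$
because $((\Sigma^t)^2)_{vv}\le\kappa_nw_v$. Fix one of the finitely many patterns of $(\sigma,\tau)$, bound the other factors $\gamma$ by one, and sum over $u$ first. For fixed $k$, the terms with $\sigma\ne\tau$ thus contribute $O(\sqrt{\kappa_n})\,w_j$, uniformly in $i,j$.

*Step 4: continuation.* Let $s^*=\sup\{s:\limsup_nR(s)<\infty\}$. By (A.2), $s^*>0$. Take $s<s'<\min(s^*,1)$. Since the coefficients are nonnegative, the terms of $\Psi_{ij}(s)/w_j$ of degree above $k$ sum to at most $(s/s')^kR(s')$. Apply Step 3 to the other terms, and let $n\to\infty$ and then $k\to\infty$. This gives $\limsup_nR(s)\le L$.

By (A.2), $s^*\ge s+1/(32mL)$. This holds for every $s<\min(s^*,1)$, so $s^*>1$. Finally, $\Phi'=\sum_t\Psi_{tt}\le mR$, and so $\Phi(1)\le1+mR(1)=O(1)$. ∎

Call a centered matrix $N$ *negligible* if the pairs $(Z_i,N_i)$ are independent over $i$ and $\mathbb E|N_{ij}|^2\le w_j'$ with $\sum_jw_j'\to0$.

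**Corollary A.4.** If $Z$ is subcritical and $N$ is negligible, then
$$
\mathbb E|\det(I-Z-N)-\det(I-Z)|^2\to0 .
$$

*Proof.* Choose $t_n\to\infty$ with $t_n^2\sum_jw_j'\to0$. We claim that $Z+tN$ is subcritical for any sequence of complex $t$ with $|t|=t_n$.

Its row covariances have norm at most $2\kappa_n+2t_n^2\sum_jw_j'\to0$. Its entry variances differ from $S_{ij}$ by at most $w_j''=2t_n\sqrt{w_jw_j'}+t_n^2w_j'$, and $\sum_jw_j''\to0$. After conjugation by $\operatorname{diag}(w+w'')^{1/2}$, the two variance matrices are bounded and differ by $o(1)$ in Frobenius norm. Lemma A.1 proves the claim.

By Proposition A.3, the polynomial $h(t)=\det(I-Z-tN)$ is bounded in $L^2$, uniformly on $|t|=t_n$. By Cauchy's formula,
$$
h(1)-h(0)=\frac1{2\pi\mathrm i}\oint_{|t|=t_n}\frac{h(t)}{t(t-1)}\,dt,
$$
which has $L^2$ norm $O(1/t_n)$. ∎

## Appendix B. Proof of Theorems 2.1–2.3

### B.1 Truncation and cycle counts

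Let $W=X-\Delta$ and $Y_i=\theta_{\max}\mu^{-1}\sum_l\theta_l|X_{il}|$. Condition (C2) says that $\mathbb E[|X_{ij}|Y_i]\le\eta_n\theta_i\theta_j$. Let $\overline W_i$ be the centered version of $X_i\mathbf 1\{Y_i\le\sqrt{\eta_n}\}$, and put $\epsilon_n=\sqrt{\eta_n}+\theta_{\max}^2\to0$. By Markov's inequality and (C1),
$$
\mathbb E(W_{ij}-\overline W_{ij})^2\le\epsilon_n\theta_i\theta_j,\qquad 0\le V_{ij}-\mathbb E\overline W_{ij}^2\le\epsilon_n\theta_i\theta_j, \tag{B.1}
$$
$$
|\overline W_{ij}|\le1+\epsilon_n,\qquad\mathbb E|\overline W_{ij}|\le2\theta_i\theta_j,\qquad\sum_l\theta_l|\overline W_{il}|\le\epsilon_n\mu/\theta_{\max}. \tag{B.2}
$$

**Lemma B.1.** Let $H$ be a fixed loopless directed graph on $v$ vertices that is a union of closed walks of positive length. Then
$$
\sum_{x\ \text{injective}}\mathbb E\prod_{(a,b)\in H}|\overline W_{x_ax_b}|=O(\mu^v),
$$
where $x$ maps the vertices of $H$ to $\{1,\dots,n\}$. The sum is $O(\epsilon_n\mu^v)$ unless $H$ is a vertex-disjoint union of cycles.

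*Proof.* Choose an out-neighbor $f(a)$ of each vertex $a$, and let $F$ be the image of $f$. If $H$ is not a disjoint union of cycles, some vertex has two out-neighbors. Two choices of $f$ that differ only there cannot both be bijections, so we can arrange $|F|<v$.

Every component of $H$ is strongly connected and meets $F$. Hence $H$ contains a spanning forest with root set $F$, directed away from the roots. Its edges end outside $F$, so they differ from the edges $a\to f(a)$. Keep these two kinds of edges, and bound all other factors by $2$.

As $x$ is injective and the rows are independent, we may use a separate independent copy of $\overline W$ for the edges leaving each vertex of $H$. Having done so, drop injectivity.

Let $b\notin F$ be a leaf of the forest, with parent $a$. The label $x_b$ occurs only on the edges $a\to b$ and $b\to f(b)$, and the copy belonging to $b$ occurs only on the latter. Take the expectation over that copy and sum over $x_b$. By (B.2), the result is at most the deterministic quantity $2\theta_{x_{f(b)}}\epsilon_n\mu/\theta_{\max}$.

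Remove the vertices outside $F$ one at a time in this way, and then take the remaining expectations. The sum is at most
$$
C\Big(\frac{\epsilon_n\mu}{\theta_{\max}}\Big)^{v-|F|}\sum_{(x_a)_{a\in F}}\ \prod_{a\in F}\theta_{x_a}\prod_{\text{all }a}\theta_{x_{f(a)}} .
$$
The last product is at most $\theta_{\max}^{v-|F|}\prod_{a\in F}\theta_{x_a}$. The bound is therefore $C\epsilon_n^{v-|F|}\mu^v$. ∎

**Lemma B.2.** For each fixed $k$,
$$
\mathbb E|\operatorname{tr}\overline W^k|\le\{Ck+o(1)\}\rho(V)^{k/2},
$$
where $C$ depends only on $c_0$. If $k\in\{2,3\}$, $\mu\to\infty$ and $\operatorname{tr}V^k\ge c\mu^k$, then $\operatorname{tr}\overline W^k/\sqrt{k\operatorname{tr}V^k}\to N(0,1)$ in law.

*Proof.* The trace is zero for $k=1$. For $l\ge2$, we have $\operatorname{tr}V^l\le\mu^2\rho(V)^{l-2}\le c_0^{-2}\rho(V)^l$. Expand $\operatorname{tr}\overline W^k$ over closed walks.

Consider first the walks that go at least twice around a single cycle of length $l\le k/2$. By (B.1)–(B.2), their total expected absolute weight is at most $(1+\epsilon_n)^k\operatorname{tr}V^l$.

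For the remaining walks we bound the second moment. A pair of walks has mean zero unless each row it uses is used at least twice. It then visits at most $k$ vertices. By Lemma B.1, the pairs whose union is not a disjoint union of cycles contribute $o(\mu^k)$. Any other pair with nonzero mean consists of one $k$-cycle taken twice, and these pairs contribute at most $k\operatorname{tr}V^k$. Since $\rho(V)\ge\max(1,c_0\mu)$, the first claim follows.

For $k\in\{2,3\}$, every closed walk with nonzero weight is a cycle. A contributing term in the $m$-th moment visits at most $mk/2$ vertices. By Lemma B.1 and $\mu\to\infty$, up to $o(\mu^{mk/2})$ only terms made of $m/2$ disjoint cycles, each taken twice, remain. Dropping disjointness costs $O(\theta_{\max}^2\mu^{mk/2-1})$. By (B.1), the $m$-th moment is
$$
(m-1)!!\,(k\operatorname{tr}V^k)^{m/2}+o(\mu^{mk/2})
$$
for even $m$, and $o(\mu^{mk/2})$ for odd $m$. The method of moments completes the proof. ∎

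### B.2 Proof of Theorem 2.1

Put $r=\sqrt\mu+\|\Delta\|_F$ and
$$
F_n(z)=\det(I-zX/r),\quad D_n(z)=\det(I-z\Delta/r),\quad f_n(z)=\det(I-z\overline W/r).
$$
It suffices to argue along subsequences. Since $\operatorname{tr}\Delta=0$, (A.1) lets us assume that $D_n$ converges locally uniformly to an entire function $D$ with $D(0)=1$. Assume also that $\sqrt{\rho(V)}/r\to\gamma\in[0,1]$. Let $\mathbb D=\{z:|z|<1/\gamma\}$, with $1/0=\infty$.

*Step 1: factorization.* We show that $f_n$ is tight in the space of holomorphic functions on $\mathbb D$, and that
$$
F_n-D_nf_n\to0\quad\text{in probability, locally uniformly on }\mathbb D. \tag{B.3}
$$
Take a circle $|z|=t$ in $\mathbb D$ that contains no zero of $D$, and any sequence $z_n$ on it. Let $G=(I-z_n\Delta/r)^{-1}-I$. By (A.1), the inverse has bounded spectral norm, so $\|G\|_F=O(1)$.

With $\Theta=\operatorname{diag}(\theta)$, write $M^\sharp=(z_n/r)\Theta^{-1/2}M\Theta^{1/2}$. Then
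$$
F_n(z_n)=D_n(z_n)\det\{I-W^\sharp-(WG)^\sharp\},\qquad f_n(z_n)=\det\{I-W^\sharp-(\overline W-W)^\sharp\}.
$$
Multiplication by $G$ on the right preserves independence of the rows.

By (C2), the nonnegative symmetric matrix $(\mathbb E|X_{ij}X_{il}|)_{j,l}$ maps $\theta$ to at most $(\eta_n\mu\theta_i/\theta_{\max})\,\theta$. Schur's test gives
$$
\|\operatorname{Cov}(X_i)\|\le\eta_n\mu\theta_i/\theta_{\max}. \tag{B.4}
$$
Hence the row covariances of $W^\sharp$ have norm at most $t^2\eta_n$. Its entry variances are at most $w_j=t^2\theta_j^2/r^2$. Its variance matrix has spectral radius at most $t^2\rho(V)/r^2\to t^2\gamma^2<1$. So $W^\sharp$ is subcritical.

By (B.1), $(\overline W-W)^\sharp$ is negligible. By (B.4),
$$
\mathbb E|(WG)^\sharp_{ij}|^2\le t^2\eta_n\|Ge_j\|^2 ,
$$
so $(WG)^\sharp$ is negligible too. Since $z_n$ was arbitrary, Proposition A.3 and Corollary A.4 give
$$
\sup_{|z|=t}\mathbb E|f_n(z)|^2=O(1),\qquad\sup_{|z|=t}\mathbb E|F_n(z)-D_n(z)f_n(z)|^2\to0 .
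$$
Every compact subset of $\mathbb D$ lies inside such a circle. Cauchy's formula and Montel's theorem give tightness and (B.3).

*Step 2: the noise has no zeros.* Let $f$ be a subsequential limit in law of $f_n$. Near the origin, $f(z)=\exp(-\sum_k\xi_kz^k/k)$, where $\xi_k$ is the limit in law of $\operatorname{tr}\overline W^k/r^k$. Lemma B.2 and Fatou's lemma give $\mathbb E|\xi_k|\le Ck\gamma^k$. The series therefore converges on all of $\mathbb D$ almost surely. By analytic continuation, $f$ has no zero in $\mathbb D$.

*Step 3: conclusion.* By (B.3), $F_n$ converges in law to $Df$, whose zeros in $\mathbb D$ are those of $D$. Use a Skorokhod representation and Hurwitz's theorem. The $k$-th smallest modulus of a zero of $F_n$, capped at $1/\gamma$, converges in probability to the corresponding number for $D$. The same holds for $D_n$. Taking reciprocals proves the first claim, since $\mu\asymp\rho(V)$.

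The pair $(|X|,0)$ is a sender-dependent model with the same $V$ and with mean difference $V$. Since $\|V\|_F\le\rho(V)/c_0$, the first claim gives
$$
\max\{\rho(|X|),\sqrt{\rho(V)}\}=\rho(V)\{1+o_P(1)\}.
$$
As $\rho(V)\ge1+c_0$, the second claim follows. ∎

### B.3 Proof of Theorems 2.2 and 2.3

Part 1 of Theorem 2.2 is Theorem 2.1 with $\Delta=0$.

For part 2, compare the Taylor coefficients of the logarithms in (B.3). For each fixed $k$,
$$
\operatorname{tr}X^k=\operatorname{tr}\Delta^k+\operatorname{tr}\overline W^k+o_P(r^k).
$$
Under $H_0$, this reads $\operatorname{tr}X^k=\operatorname{tr}\overline W^k+o_P(\mu^{k/2})$. Applied to $(|X|,0)$, together with Lemma B.2, it gives $\operatorname{tr}|X|^k=\operatorname{tr}V^k+o_P(\mu^k)$. Lemma B.2 and Slutsky's theorem prove part 2.

In part 3, the law of $X$ is invariant under row sign changes. Hence $X,X^{(1)},\dots,X^{(B)}$ are exchangeable, and $\hat p$ is a valid $p$-value.

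Under the conditions of Theorem 2.3, the error in Theorem 2.1 is $o_P(\rho(\Delta))$, and $\limsup\sqrt{\rho(V)}/\rho(\Delta)<1$. Thus $\rho(X)/\rho(\Delta)\to1$ and $T_n/\mathrm{SNR}\to1$ in probability.

Unconditionally, each $X^{(b)}$ has independent centered rows and satisfies $|X^{(b)}|=|X|$. Theorem 2.1 gives $\rho(X^{(b)})\le\{1+o_P(1)\}\sqrt{\rho(V)}$. Therefore $\hat p=1/(B+1)$ with probability tending to one. ∎

## Appendix C. Proof of Theorems 2.4–2.5

### C.1 Proof of Theorem 2.4

For $\tau\in\{\pm1\}^n$, put $\Omega^\tau_{ij}=(1+\tau_i/2)\Omega^0_{ij}$. Let $\mathbb P_{\tau,\tilde\tau}$ be the independent-edge model with means $\Omega^\tau$ and $\Omega^{\tilde\tau}$. Let $\mathbb P_0$ be the average over independent uniform $\tau,\tilde\tau$.

Under $\mathbb P_0$, the rows are independent, and the two networks are independent copies with mean $\Omega^0$. For large $n$, $\Omega^0_{ij}\le V_{ij}\le\theta_i\theta_j$. Conditioning on the signs gives $\mathbb E|X_{ij}X_{il}|\le\theta_i^2\theta_j\theta_l$ for $j\neq l$. Hence (C1)–(C2) hold.

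Let $u$ be a leading unit left singular vector of $\Omega^0$. Then $\|u\|_\infty\le\theta_{\max}\sqrt\mu/\|\Omega^0\|\to0$. Under $\mathbb P_{\tau,\tilde\tau}$,
$$
\delta_1^2\ge\|\Omega^0\|^2\sum_iu_i^2\mathbf 1\{\tau_i\ne\tilde\tau_i\},\qquad\lambda_1+\tilde\lambda_1\le3\|\Omega^0\| .
$$
By Chebyshev's inequality, the sum exceeds $1/4$ for a fraction $1-o(1)$ of the pairs $(\tau,\tilde\tau)$. These pairs form the required family.

If $\Omega^0$ is a directed-DCMM matrix, then $\Omega^\tau$ differs from it only by bounded factors in the citer degree parameters. The regularity conditions of JKLM are preserved. Their Theorem 2.6 states that, under these conditions, IBM has power tending to one whenever $\delta_1^2/(\lambda_1+\tilde\lambda_1)\to\infty$. It applies along every sequence from our family, and averaging proves the last claim. ∎

### C.2 Proof of Theorem 2.5

We allow loops during the construction, with the same probabilities as other edges, and delete them at the end. Deletion cannot increase the $\chi^2$-divergence.

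*Step 1: a finite approximation to a Gaussian score.* Choose a finite set $\mathcal A$ and smooth functions $p_u$ on $\mathbb R$, $u\in\mathcal A$, with bounded derivatives of all orders, such that $\inf p_u>0$ and $\sum_up_u=1$. Let $G\sim N(0,1)$, and given $G$ let $U=u$ with probability $p_u(G)$. We can arrange that
$$
b^2:=\operatorname{Var}(\mathbb E[G\mid U])>\beta,\qquad b>0 .
$$
To do so, take the indicators of a sufficiently fine finite partition of $\mathbb R$, smooth them, and mix in a little of the uniform law on $\mathcal A$.

Put $\nu_u=\mathbb P(U=u)$ and $y_u=\mathbb E[G\mid U=u]/b$. Then, using Gaussian integration by parts for the last identity,
$$
\mathbb Ey_U=0,\qquad\mathbb Ey_U^2=1,\qquad\mathbb Ep_u'(G)=b\nu_uy_u. \tag{C.1}
$$
Let $\varphi=\sum_uy_up_u$, so that $\varphi(G)=\mathbb E[y_U\mid G]$. Since every $p_u$ is positive, $\mathbb E\varphi(G)^2<1$. Also $b=\mathbb E[G\varphi(G)]<1$.

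*Step 2: the alternatives.* Let $V^0=\mathbb E_0|X|$ and $d=\rho(V^0)\asymp nq_n$. Let $h$ be the positive right eigenvector of $V^0$ with largest entry one. It is constant on classes and bounded below. The numbers
$$
m_{ij}=V^0_{ij}h_j/(dh_i)=O(1/n)
$$
form a stochastic matrix. Their sums over $j$ in class $c'$, for $i$ in class $c$, converge to a stochastic matrix $(M_{cc'})$.

Call $a\in\mathcal A^n$ *good* if its empirical distribution in each class is within $n^{-1/4}$ of $\nu$. Put
$$
g_{a,i}=\sum_jX_{ij}\sqrt{\frac{h_j}{dh_i}}\;y_{a_j},\qquad
\ell_{a,i}=1+\frac{p_{a_i}(g_{a,i})-\mathbb E_0p_{a_i}(g_{a,i})}{\nu_{a_i}} .
$$
Under $\mathbb P_0$, the summands of $g_{a,i}$ are independent, centered and $O(d^{-1/2})$. Thus $g_{a,i}\to N(0,1)$ in law, uniformly over $i$ and good $a$. For large $n$, $\ell_{a,i}$ is then positive and bounded, with mean one. Define $d\mathbb P_a=\prod_i\ell_{a,i}\,d\mathbb P_0$. This is a sender-dependent model.

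One entry of $X$ changes $g_{a,i}$ by $O(d^{-1/2})$, so $V_{ij}=V^0_{ij}\{1+o(1)\}$ under $\mathbb P_a$. Since $\ell_{a,i}$ is bounded, $\mathbb E_a|X_{ij}X_{il}|=O(q_n^2)$ for $j\ne l$. Hence (C1)–(C2) hold with $\theta_i^2$ a constant multiple of $q_n$.

Conditioning on $X_{ij}=\pm1$ and using Taylor's formula and (C.1), we find, uniformly,
$$
\Delta_{ij}=\mathbb E_0[X_{ij}\ell_{a,i}]=V^0_{ij}\sqrt{\frac{h_j}{dh_i}}\,\{b\,y_{a_i}y_{a_j}+o(1)\}.
$$
With $Y=\operatorname{diag}(y_{a_i})$, the leading matrix has the same eigenvalues as $bd^{-1/2}V^0Y^2$. The class averages of $y_{a_i}^2$ tend to one, so its spectral radius is $\{b+o(1)\}\sqrt d$. Its Frobenius norm is $O(\sqrt d)$, while the error term and the diagonal have Frobenius norm $o(\sqrt d)$. By Lemma A.1, after the loops are deleted, $\mathrm{SNR}\to b^2>\beta$ and (C3) holds.

*Step 3: the second moment.* Let $\mathbb Q$ be the mixture in which $a$ has law $\nu^{\otimes n}$ conditioned to be good. The conditioning event has probability $1-o(1)$.

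For any two label vectors $a,a'$, let $\pi_c$ be the empirical distribution of $(a_i,a_i')$ in class $c$, and let $n_c$ be the size of that class. Call $\pi=(\pi_c)$ their *type*. For $i$ in class $c$, define
$$
\mathcal T_n(\pi)_c(u,v)=\nu_u\nu_v+\operatorname{Cov}_0\{p_u(g_{a,i}),\,p_v(g_{a',i})\}.
$$
This depends only on $\pi$ and $c$, and both its marginals equal $\nu$. For good $a,a'$, it is a probability vector, and its value at $(a_i,a_i')$ is $\nu_{a_i}\nu_{a_i'}\mathbb E_0[\ell_{a,i}\ell_{a',i}]$. Grouping the pairs $(a,a')$ by type gives
$$
1+\chi^2(\mathbb Q,\mathbb P_0)=\{1+o(1)\}\sum_\pi\prod_c\mathbb P\big\{\mathrm{Multinomial}(n_c,\mathcal T_n(\pi)_c)=n_c\pi_c\big\}, \tag{C.2}
$$
where the sum is over types of good pairs.

*Step 4: Gaussian approximation.* Define $\mathcal T(\pi)_c$ like $\mathcal T_n(\pi)_c$, with $(g_{a,i},g_{a',i})$ replaced by a centered Gaussian pair with covariance
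$$
\sum_{c'}M_{cc'}\sum_{u,v}\pi_{c'}(u,v)\begin{pmatrix}y_u^2&y_uy_v\\y_uy_v&y_v^2\end{pmatrix}.
$$
For smooth $F$ with bounded derivatives, the derivative of a Gaussian expectation $\mathbb EF$ with respect to the covariance is $\frac12\mathbb E\nabla^2F$. Hence $\mathcal T$ is continuously differentiable on the product of simplices. We claim that, uniformly over types,
$$
\|(\mathcal T_n-\mathcal T)(\pi)\|=o(1),\qquad
\|(\mathcal T_n-\mathcal T)(\pi)-(\mathcal T_n-\mathcal T)(\pi')\|=o(1)\,\|\pi-\pi'\|. \tag{C.3}
$$

The first bound is the Lindeberg central limit theorem. For the second, let $F(x,x')$ be $p_u(x)p_v(x')$, $p_u(x)$ or $p_v(x')$. Change the labels of one node $j$, so that $(y_{a_j},y_{a_j'})^\top$ moves from $\omega$ to $\tilde\omega$. By Taylor expansion in the $j$-th summand, $\mathbb E_0F(g_{a,i},g_{a',i})$ changes by
$$
\tfrac12m_{ij}\big\{\langle\mathbb E\nabla^2F,\ \tilde\omega\tilde\omega^\top-\omega\omega^\top\rangle+o(1)\big\}.
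$$
By the central limit theorem, the expectation here may be taken under the Gaussian law. The Gaussian expectation of $F$ changes by the same amount, up to $o(1/n)$. Any two types are connected by $O(n\|\pi-\pi'\|)$ such changes. This proves the second bound for each expectation, and hence for the covariances.

*Step 5: the fixed point.* Put $t_c(\pi)=\sum_{u,v}\pi_c(u,v)y_uy_v$. Suppose $\pi=\mathcal T(\pi)$. Then all marginals of $\pi$ equal $\nu$. The Gaussian pair $(G,G')$ for class $c$ has unit variances and correlation $(Mt)_c$. Since $\mathbb E\varphi(G)=0$, the Hermite expansion of $\varphi$ gives
$$
|t_c|=|\mathbb E\varphi(G)\varphi(G')|\le|(Mt)_c|\,\mathbb E\varphi(G)^2\le\|t\|_\infty\,\mathbb E\varphi(G)^2 .
$$
Hence $t=0$, and the only fixed point is $\pi^*_c=\nu\otimes\nu$.

At zero correlation, changing the variances does not affect $\mathcal T$. By (C.1), the derivative of $\mathcal T$ at $\pi^*$ therefore sends a direction $\zeta$ to
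$$
\big(b^2\,(Mt(\zeta))_c\,\nu_uy_u\nu_vy_v\big)_{c,u,v}.
$$
If this equals $\zeta$, then $t(\zeta)=b^2Mt(\zeta)$. As $b<1$, we get $t(\zeta)=0$ and then $\zeta=0$. So the derivative of $\pi\mapsto\pi-\mathcal T(\pi)$ at $\pi^*$ is injective.

*Step 6: summation.* Let $e_n(\pi)=\pi-\mathcal T_n(\pi)$. By Step 5 and (C.3), there are a small ball $\mathcal U$ around $\pi^*$ and a constant $c_1>0$ such that, for large $n$,
$$
\|e_n(\pi)-e_n(\pi')\|\ge c_1\|\pi-\pi'\|\qquad\text{for types }\pi,\pi'\in\mathcal U .
$$
Let $\pi^0$ minimize $\|e_n\|$ among the types in $\mathcal U$. By the triangle inequality, $\|e_n(\pi)\|\ge c_1\|\pi-\pi^0\|/2$ on $\mathcal U$. Outside $\mathcal U$, compactness and (C.3) keep $\|e_n\|$ bounded away from zero.

For probability vectors $x,q$ with $Nx$ integral,
$$
\mathbb P\{\mathrm{Multinomial}(N,q)=Nx\}=\mathbb P\{\mathrm{Multinomial}(N,x)=Nx\}\,e^{-N\,\mathrm{KL}(x\|q)} .
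$$
By Pinsker's inequality, each type outside $\mathcal U$ contributes an exponentially small amount to (C.2). There are only polynomially many types, so their total is $o(1)$.

Let $J$ be the dimension of the product of simplices. In $\mathcal U$ all coordinates are bounded below, and Stirling's formula bounds the rest of (C.2) by
$$
Cn^{-J/2}\sum_{\pi\in\mathcal U}e^{-c_2n\|\pi-\pi^0\|^2}
$$
for some $c_2>0$. The types lie in a $J$-dimensional lattice with mesh of order $1/n$, so this is $O(1)$. Thus $\chi^2(\mathbb Q,\mathbb P_0)=O(1)$. Finally, by Cauchy–Schwarz,
$$
\min_a\mathbb P_a(\psi=1)\le\mathbb Q(\psi=1)\le\sqrt{\{1+\chi^2(\mathbb Q,\mathbb P_0)\}\,\mathbb P_0(\psi=1)} .\qquad∎
$$
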